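# Closed formulas for positive matrices of maximum entropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the positive definite $l\times l$ matrix $X_0$ that maximizes $-\operatorname{tr}(X\ln X)$ under the conditions $\operatorname{tr}(A_jX)=\beta_j$, as a function of the data $\beta$. For arbitrary linearly independent selfadjoint $A_j$, we split the transcendental part of $X_0$ into independent irreducible factors and find their orders. In particular, if an entry of $X_0$ can be expressed by algebraic operations, integrals, solutions of linear differential equations and abelian functions, then it is algebraic.

For a completion problem with given diagonal and connected graph, no missing entry has such an expression. This remains true if we also admit algebraic differential equations of order less than $l-1$ and arbitrary analytic functions of fewer than $l-1$ variables. For real matrices and trees on $l\ge4$ vertices, the latter bound improves to $2l-2$, which is sharp. The order $l-1$ is also necessary for the quantum state with given marginals on a connected family of proper subsystems, $l$ being the dimension of the whole space.

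Key words: positive definite completions, von Neumann entropy, differential fields

AMS subject classifications: Primary 15A83; Secondary 12H05, 81P17

## Introduction

Let $A_1,\dots,A_n$ be selfadjoint $l\times l$ matrices, linearly independent over $\mathbb R$. Let $\Omega$ be the open convex cone of those $\beta\in\mathbb R^n$ for which the equations

$$\operatorname{tr}(A_jX)=\beta_j\qquad(j=1,\dots,n)\tag{1}$$

have a solution $X>0$. By Ambrozie [1, Proposition 1 and Theorem 2], for $\beta\in\Omega$ there is a unique solution maximizing $-\operatorname{tr}(X\ln X)$. It has the form

$$X_0=e^{A-I},\qquad A=\sum_{j=1}^n x_jA_j,\tag{2}$$

where $x$ minimizes an analytic function with positive definite Hessian. Hence $x\mapsto\beta$ is an analytic diffeomorphism of $\mathbb R^n$ onto $\Omega$. The paper [1] points to the general lack of closed formulas for (1), and approximates $x$ numerically. We ask when $X_0(\beta)$ has a closed formula, and whether it can at least be obtained from simpler transcendental problems. The answers are Theorems 1–3 and Corollary 4; see also Remarks 11.

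When $\det X$ is maximized instead of the entropy, the solution is an algebraic function of the data [15]. For band completions, and more generally for chordal ones with given diagonal, it is rational and can be assembled from the fully specified blocks [4, 6, 15].

For the entropy, Pavlov, Sturmfels and Telen [12] studied the polynomial equations satisfied by the matrices $e^A$. Pavlov [11, Theorem 2.6] found the dimension of the resulting variety, which tells whether $X_0$ is algebraic. These results leave room for formulas with logarithms, exponentials or special functions. Such formulas are natural candidates. For quantum marginals, logarithmic formulas related to Markov properties are studied in [8], and the algebraic recovery map of Petz is discussed in [3].

We use a wide notion of formula. Fix a base point in $\Omega$, and let $\mathcal M$ be the field of germs at this point of meromorphic functions of $\beta\in\mathbb C^n$. Set $F=\mathbb C(\beta)$ and $D_j=\partial/\partial\beta_j$. A *differential field* will be a subfield of $\mathcal M$ that contains $F$ and is stable under all $D_j$. We write $\overline K$ for the algebraic closure of $K$ in $\mathcal M$.

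A *step* $K\subset K'$ consists in adjoining finitely many germs and all their derivatives to a differential field $K$. We consider three kinds of steps.

- A *classical* step adjoins an element of $\overline K$, or the components of a vector $y$ such that $D_jy=M_jy$ for all $j$ with matrices $M_j$ over $K$, or the value $\varphi(f_1,\dots,f_g)$ of an abelian function at holomorphic germs $f_i\in K$. These are the operations of Painlevé and Umemura [16]. They include exponentials, logarithms and integrals.
- A step has *order at most $m$* if $\operatorname{trdeg}K'/K\le m$. This covers the solution of nonlinear algebraic differential equations of order $m$.
- A *substitution in $d$ variables* adjoins $\varphi(f_1,\dots,f_d)$, where the $f_i\in K$ are holomorphic and $\varphi$ is an arbitrary holomorphic function.

The *order* of a germ, or of a matrix of germs, is the least $m$ such that it can be reached from $F$ by finitely many classical steps and steps of order at most $m$. Germs of order $0$ are called *classical*.

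Theorem 1 gives the order of $X_0$ for every choice of the $A_j$. It has the form of the irreducibility theorems known for the first Painlevé transcendent [9, 16] and for the $j$-function [5]. Theorems 2 and 3 treat substitutions as well, under additional hypotheses. Their conclusion is of the type considered in Hilbert's thirteenth problem. Ostrowski [10] excluded superpositions for a certain series by showing that it satisfies no algebraic partial differential equation. That method does not apply to $X_0$, which has finite order.

We use derivations as Ax did in [2]; see also [7]. The residue argument in Lemma 6 follows ideas of Rosenlicht [13, 14], and the adjunction of a generic solution in Lemma 10 is a standard device of differential Galois theory. What is specific to the entropy is the selfadjoint operator $T$ of Lemma 7. Its rational invariant subspaces control the dependence of $X_0$ on any differential field, and they can be determined.

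## Main results

Let $\mathcal L$ be the real span of the $A_j$, and let $\pi$ be the orthogonal projection onto $\mathcal L$ for the trace inner product. We assume that, at the base point, the matrix $A$ in (2) has the largest number $r$ of distinct eigenvalues that occurs in $\mathcal L$. Such points are dense. A finite chain of steps at one point gives a chain at all nearby points, so the lower bounds below hold at every point of $\Omega$.

On a small ball $U\subset\mathcal L$ around this matrix, write $A=\sum_{i=1}^r\lambda_iP_i$. The eigenvalues $\lambda_i$ and the spectral projections $P_i$ are analytic in $A$, and the multiplicities $\mu_i$ are constant. Set

$$P(w)=\sum_i w_iP_i,\qquad \mathfrak c(A)=\{w\in\mathbb R^r:P(w)\in\mathcal L\},\qquad \mathfrak s=\bigcap_{A\in U}\mathfrak c(A).$$

A subspace is *rational* if it is spanned by rational vectors. Let $\mathfrak t$ be the smallest rational subspace of $\mathbb R^r$ containing all $\lambda(A)$, $A\in U$. Let $\mathfrak z$ be the largest rational subspace of $\mathfrak s$. We shall see that $\mathfrak c(A)\subset\mathfrak t$.

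Let $\mathbb T=\exp\mathfrak t$, the exponential being taken coordinatewise. Every $u\in\mathbb T$ defines an inner product

$$\langle v,w\rangle_u=\sum_i\mu_iu_iv_iw_i$$

on $\mathfrak t$, and a quotient inner product on $\mathfrak t/\mathfrak z$. Call a projection of $\mathfrak t/\mathfrak z$ *admissible* if it is orthogonal for every $u\in\mathbb T$ and preserves $\mathfrak c(A)/\mathfrak z$ for every $A\in U$. Admissible projections commute, by Lemma 8. They are therefore the sums of finitely many minimal ones $p_1,\dots,p_q$, where $q=0$ if $\mathfrak z=\mathfrak t$. Set

$$\nu_k=\dim p_k(\mathfrak t/\mathfrak z)-\dim p_k(\mathfrak s/\mathfrak z).$$

An empty compositum of fields is understood to be $F$, and an empty maximum to be $0$.

**1 Theorem** *There are differential fields $E_1,\dots,E_q$, with $\operatorname{trdeg}E_k/F=\nu_k\ge1$, such that the following holds for every differential field $K$.*

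*(a) The entries of $X_0$ lie in $\overline K$ if and only if all $E_k$ lie in $\overline K$.*

*(b) The transcendence degree of $KE_1\cdots E_q$ over $K$ is the sum of those $\nu_k$ for which $E_k\not\subset\overline K$.*

*(c) Let $K\subset K'$ be a classical step or a step of order less than $\nu_k$. If $E_k\subset\overline{K'}$, then $E_k\subset\overline K$.*

*(d) A germ in $\overline{E_1\cdots E_q}$ has order at most $m$ if and only if it is algebraic over the compositum of the $E_k$ with $\nu_k\le m$.*

*In particular, $X_0$ has order $\max_k\nu_k$, and every classical entry of $X_0$ is algebraic. The whole matrix $X_0$ is classical if and only if $\mathfrak c(A)=\mathfrak t$ on $U$.*

Let $\rho$ be the largest number of algebraically independent polynomials on $\mathcal L$ among

$$A\mapsto\operatorname{tr}\big(\pi(A^i)\,\pi(A^j)\big)\qquad(i,j\ge0).\tag{3}$$

These include $\operatorname{tr}A^i$ for all $i\ge1$. Set $\mathbf 1=(1,\dots,1)$.

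**2 Theorem** *Suppose that $\mathfrak t=\mathbb R^r$, $q=1$ and $\mathfrak s\subset\mathbb R\mathbf 1$, and set $\delta=\dim\mathfrak s$. Let $C$ be a matrix such that $\operatorname{tr}(CA_j)=0$ for all $j$ and $f=\operatorname{tr}(CX_0)$ is not identically zero. Then $f$ has order $r-\delta$. Moreover, $f$ cannot be reached from $F$ by classical steps, steps of order less than $r-\delta$, and substitutions in fewer than $\rho-\delta$ variables.*

**3 Theorem** *(a) Consider a real or complex completion problem with given diagonal, whose graph is connected and not complete. Every missing entry of $X_0$ has order $l-1$. It cannot be reached from $F$ by classical steps, steps of order less than $l-1$, and substitutions in fewer than $l-1$ variables.*

*(b) If the matrices are real and the graph is a tree with $l\ge4$, then (a) holds even with substitutions in fewer than $2l-2$ variables. One substitution in $2l-2$ variables suffices.*

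*(c) Let $\mathbb C^l=\mathbb C^{l_1}\otimes\dots\otimes\mathbb C^{l_N}$ with all $l_a\ge2$. Prescribe the marginals of $X$ on proper subsets of $\{1,\dots,N\}$ that form a connected hypergraph on this set. Then $\operatorname{tr}(CX_0)$ has order $l-1$ for every selfadjoint $C\notin\mathcal L$. It cannot be reached from $F$ by classical steps, steps of order less than $l-1$, and substitutions in fewer than $h-1$ variables, where $h$ is the dimension of the space of diagonal matrices in $\mathcal L$.*

For example, for the nearest neighbour marginals of a chain of $N\ge3$ qubits, the order is $2^N-1$ and $h=2N$.

When diagonal entries may be missing, we mark the given ones by loops of the graph.

**4 Corollary** *The maximum entropy completion is classical if and only if each connected component of the graph is either complete with all its loops, or complete bipartite without loops. A single vertex without a loop counts as the second type.*

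We now collect the facts needed for the proofs. The notations $c\cdot w$ and $\perp$ refer to the bilinear form $\sum c_iw_i$, unless another form is specified.

For $c\in\mathbb C^p$, let $[c]$ be the smallest rational subspace whose complexification contains $c$. We can write $c=\sum c'_\sigma\alpha_\sigma$, with $\alpha_\sigma\in\mathbb Z^p$ and with numbers $c'_\sigma$ linearly independent over $\mathbb Q$. Then the $\alpha_\sigma$ span $[c]$. This reduces the next lemma to the case of $\mathbb Q$-linearly independent $c_i$, which is [14, Proposition 4]; see also [2].

**5 Lemma** (Ax, Rosenlicht) *Let $\mathbb C\subset K\subset L$ be fields, $v_1,\dots,v_p\in L\setminus\{0\}$, $z\in L$ and $c\in\mathbb C^p$. Suppose that $\sum c_i\,\partial v_i/v_i=\partial z$ for every derivation $\partial$ of $L$ vanishing on $K$. Then $z$ and the monomials $v^\alpha$, $\alpha\in[c]\cap\mathbb Z^p$, are algebraic over $K$.*

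**6 Lemma** *Let $\mathbb C\subset K\subset L$ be fields, and let $D$ be a $\mathbb C$-derivation of $L$ with $DK\subset K$. Suppose that $L$ is algebraic over the field generated by $K$ and $\ker D$. If $\sum c_i\,Dv_i/v_i=Dz$ in $L$, with $c\in\mathbb C^p$, then $Dv^\alpha/v^\alpha$ is algebraic over $K$ for all $\alpha\in[c]\cap\mathbb Z^p$.*

**Proof** We may assume that the $c_i$ are linearly independent over $\mathbb Q$, and that $K$ and $L$ are algebraically closed. We may also assume that $L$ has a finite transcendence basis $t_1,\dots,t_e$ over $K$ with $Dt_i=0$. An element algebraic over each of the fields $K(t_j:j\ne i)$ lies in $K$. So it suffices to treat the case of a single $t$.

The derivation $\partial=d/dt$ of $L$ over $K$ commutes with $D$. Hence $\gamma=\sum c_i\,\partial v_i/v_i-\partial z$ satisfies $D\gamma=0$. Its minimal polynomial over $K(t)$ therefore has coefficients in $\Bbbk(t)$, where $\Bbbk=K\cap\ker D$ is algebraically closed. Thus $K(t,\gamma)$ is the function field over $K$ of a smooth projective curve $Y$ defined over $\Bbbk$, and the form $\gamma\,dt$ is defined over $\Bbbk$.

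Let $N$ be the degree of $K(t,\gamma,v,z)$ over $K(Y)$. Let $v_i'$ be the norm of $v_i$, and $z'$ the trace of $z$. Then

$$\sum c_i\,\frac{dv_i'}{v_i'}-dz'=N\gamma\,dt,$$

and Lemma 5 gives $v_i^N/v_i'\in K$.

At a zero or pole of $v_i'$ the left side has a nonzero residue, by the independence of the $c_i$. Such a point is therefore defined over $\Bbbk$, and it has a local parameter annihilated by $D$. Also, $D$ preserves every local ring of $Y$ over $K$, since it acts only on the coefficients from $K$. Hence $Dv_i'/v_i'$ has no poles and lies in $K$. The same then holds for $Dv_i/v_i$. ∎

Set $X=e^A=eX_0$ and $u_i=e^{\lambda_i}$. Here and below $u=e^{\lambda(A)}$, unless $u$ is said to range over $\mathbb T$. We regard analytic functions on $U$ also as elements of $\mathcal M$.

Let $Y=P(y)$ with $y\in\mathcal M^r$, and let $\partial$ be a $\mathbb C$-derivation of $\mathcal M$. Differentiate $YP_j=y_jP_j$ and $AP_j=\lambda_jP_j$, and multiply on the left by $P_i$. We obtain

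$$P_i(\partial Y)P_i=(\partial y_i)P_i,\qquad P_i(\partial Y)P_j=\frac{y_i-y_j}{\lambda_i-\lambda_j}\,P_i(\partial A)P_j\quad(i\ne j).\tag{4}$$

Let $J:\mathcal L\to\mathfrak t$ be the differential of $\lambda$. By (4), $P_iBP_i=(JB)_iP_i$ for $B\in\mathcal L$. In particular $JP(w)=w$ for $w\in\mathfrak c(A)$, and so $\mathfrak c(A)\subset\mathfrak t$.

The differential of the exponential is $\exp'_A(B)=\sum_{i,j}\kappa_{ij}P_iBP_j$, where $\kappa_{ii}=u_i$ and $\kappa_{ij}=(u_i-u_j)/(\lambda_i-\lambda_j)$ for $i\ne j$. It is positive definite. Hence for each $w\in\mathfrak t$ there is a unique $B_w\in\mathcal L$ such that

$$\pi\exp'_A\big(P(w)+B_w\big)=0.\tag{5}$$

Define $T=T(A):\mathfrak t\to\mathfrak t$ by $Tw=w+JB_w$. With

$$Q(B,B')=\sum_{i\ne j}\kappa_{ij}\operatorname{tr}(P_iBP_jB'),$$

equation (5) reads

$$\langle Tw,JB\rangle_u+Q(B_w,B)=0\qquad(B\in\mathcal L).\tag{6}$$

For a subfield $K\supset\mathbb C$ of $\mathcal M$, let $\operatorname{Der}K$ be the $\mathcal M$-vector space of all derivations of $\mathcal M$ that vanish on $K$. No continuity is required. Their common kernel is $\overline K$, and for $K\subset K'$ of finite transcendence degree the codimension of $\operatorname{Der}K'$ in $\operatorname{Der}K$ is that degree. For $\partial\in\operatorname{Der}\mathbb C$ set

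$$\eta(\partial)=(\partial u_i/u_i)_i,\qquad \omega(\partial)=\eta(\partial)-\partial\lambda.$$

Both vectors lie in $\mathfrak t\otimes\mathcal M$, because $\alpha\cdot\lambda=0$ and $u^\alpha=1$ for integer $\alpha\perp\mathfrak t$. Note that $\omega(D_j)=0$.

**7 Lemma** *(i) The operator $T(A)$ is selfadjoint for $\langle\cdot,\cdot\rangle_u$, and its kernel is $\mathfrak c(A)$.*

*(ii) If $\partial\in\operatorname{Der}F$ and $w=\omega(\partial)$, then $\eta(\partial)=Tw$ and $\partial X=\exp'_A(P(w)+B_w)$.*

*(iii) For every differential field $K$ there is a complex subspace $W(K)\subset\mathfrak t\otimes\mathbb C$ such that $\omega(\operatorname{Der}K)=W(K)\otimes\mathcal M$. If $R$ is the real span of $W(K)\cap\mathbb Q^r$, then every $T(A)$ maps $W(K)$ into $R\otimes\mathbb C$. Moreover, $W(F)=\mathfrak t\otimes\mathbb C$.*

**Proof** (i) By (6),

$$\langle Tw,v\rangle_u=\langle Tw,Tv\rangle_u+Q(B_w,B_v).$$

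This expression is symmetric. For $v=w$ it is nonnegative, and it vanishes exactly when $P(w)+B_w=0$, that is, when $w\in\mathfrak c(A)$.

(ii) By (4), $\partial X=\exp'_A(P(w)+\partial A)$ and $\partial\lambda=J\partial A$. Since $\partial\beta=0$, we have $\pi\,\partial X=0$. Thus $\partial A=B_w$, and both formulas follow.

(iii) Let $D$ be a $K$-linear combination of the $D_j$, and let $\partial\in\operatorname{Der}K$. Then $[D,\partial]\in\operatorname{Der}K$ and $\eta([D,\partial])=D\eta(\partial)-\partial D\lambda$. Together with (ii), this gives

$$\omega([D,\partial])=D\omega(\partial),\qquad (DT)\,\omega(\partial)=\partial D\lambda.\tag{7}$$

So the subspace $\omega(\operatorname{Der}K)$ is stable under all $D_j$. Its reduced echelon basis therefore consists of constant vectors, and we let $W(K)$ be their complex span.

If $c\perp W(K)$, Lemma 5 shows that $u^\alpha\in\overline K$ for all integer $\alpha\in[c]$. By (ii), $\alpha\cdot Tw=0$ for $w\in W(K)$. As $c$ varies, these $\alpha$ span $R^\perp$. This proves the assertion about $T$.

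If $c\perp W(F)$, then $c\cdot\omega$ vanishes on $\operatorname{Der}F$ and on the $D_j$, hence on $\operatorname{Der}\mathbb C$. By Lemma 5, $\alpha\cdot\lambda$ is constant for integer $\alpha\in[c]$. It is zero by homogeneity, so $c\perp\mathfrak t$. ∎

Since $T\mathfrak z=0$, the operator $T$ acts on $\mathfrak t/\mathfrak z$. There it is selfadjoint, with kernel $\mathfrak c(A)/\mathfrak z$. We often identify a vector with its class modulo $\mathfrak z$.

**8 Lemma** *There is a rational basis of $\mathfrak t/\mathfrak z$ that diagonalizes every projection which is orthogonal for all $u\in\mathbb T$.*

**Proof** Take $v\in\mathfrak t$ with distinct coordinates, for instance $v=\lambda(A)$. Let $u=e^{\tau v}$ with $\tau\to+\infty$. The squared norm of a class in $\mathfrak t/\mathfrak z$ is $O(e^{\gamma\tau})$ if and only if the class has a representative supported in $\{i:v_i\le\gamma\}$. Indeed, if there is none, then the vector of the remaining coordinates is bounded away from zero on the class.

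As $\gamma$ increases, these classes form a complete flag of rational subspaces. A projection as in the statement increases none of the norms, so it preserves the flag. It is also selfadjoint for the rational inner product given by $u=\mathbf 1$. Hence it is diagonal in the basis obtained by orthogonalizing the flag for that inner product. ∎

Call $A\in U$ *general* if $[\lambda(A)]=\mathfrak t$ and $\mathfrak z$ is the largest rational subspace of $\mathfrak c(A)$. These conditions exclude only countably many proper analytic subsets of $U$. For general $A$, every arc of the curve $\tau\mapsto e^{\tau\lambda(A)}$ is Zariski dense in $\mathbb T$, since distinct characters of $\mathbb T$ restrict to distinct exponentials in $\tau$.

**9 Proposition** *(i) Let $p$ be a projection of $\mathfrak t/\mathfrak z$, orthogonal for all $u\in\mathbb T$, such that $p\lambda(A)\in\mathfrak c(A)/\mathfrak z$ on $U$. Then $p$ commutes with every $T(A)$, and hence it is admissible.*

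*(ii) Let $R$ be a rational subspace with $\mathfrak z\subset R\subset\mathfrak t$, invariant under every $T(A)$. Then $R/\mathfrak z$ is the kernel of an admissible projection.*

**Proof** (i) Lift $p$ to a linear map $\tilde p$ of $\mathfrak t$. The map $A\mapsto P(\tilde p\lambda(A))$ takes values in $\mathcal L$. By (4), its differential $\Phi:\mathcal L\to\mathcal L$ satisfies

$$J\Phi=\tilde pJ,\qquad Q(\Phi B,B')=Q(B,\Phi B').$$

Fix $w\in\mathfrak t$. The vector $Tw$ is $u$-orthogonal to $\mathfrak z$. Let $y$ be the representative of $pTw$ with the same property. Then $y=\tilde pw+J(\Phi B_w+P(z))$ for some $z\in\mathfrak z$. For $B\in\mathcal L$, the selfadjointness of $p$ and (6) give

$$\langle y,JB\rangle_u=\langle Tw,J\Phi B\rangle_u=-Q(B_w,\Phi B)=-Q(\Phi B_w+P(z),B).$$

By the uniqueness in (5), $y=T\tilde pw$. Thus $pT=Tp$ on $\mathfrak t/\mathfrak z$.

(ii) For $u\in\mathbb T$, let $L_u$ be the $u$-orthogonal projection of $\mathfrak t$ with kernel $R$. It is a rational function of $u$. When $u=e^{\lambda(A)}$, it commutes with $T(A)$ and so preserves $\mathfrak c(A)$. It remains to show that $L_u$ is independent of $u$ modulo $\mathfrak z$.

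Fix a general $A$, and set $a=\lambda(A)$ and $\mathfrak c=\mathfrak c(A)$. For $\tau$ near $1$ we have $\mathfrak c(\tau A)=\mathfrak c$, so $L_ua\in\mathfrak c$ when $u=e^{\tau a}$. By density,

$$L_ua\in\mathfrak c\qquad\text{for all }u\in\mathbb T.\tag{8}$$

Fix $\theta^0\in\mathfrak t$. For small $y\in\mathfrak t$, the implicit function theorem gives an analytic $\theta(y)\in\theta^0+y+R$ with $\theta(0)=\theta^0$ and

$$\sum_i\mu_iw_i\big(e^{\theta_i(y)}-e^{\theta_i^0}\big)=0\qquad(w\in R).$$

Differentiation shows that $d\theta=L_u$ with $u=e^{\theta(y)}$. An integer basis of $R$ turns these equations into a nondegenerate system of Laurent polynomial equations. Hence the $e^{\theta_i(y)}$ are algebraic over $\mathbb C(e^{y_1},\dots,e^{y_r})$.

Let $\gamma\perp\mathfrak c$. By (8), the function $\gamma\cdot\theta(y)$ is constant in the direction $a$, and therefore so are its first derivatives. These derivatives are algebraic over $\mathbb C(e^{y})$. The coefficients of their minimal polynomials are rational functions on $\mathbb T$ invariant under a Zariski dense subgroup, so they are constants. Thus, for some $\gamma'\in\mathbb R^r$,

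$$\gamma\cdot\theta(y)+\gamma'\cdot y=\text{const}.$$

The $\mathbb C$-derivations of $\mathbb C(e^{\theta},e^{y})$ are spanned by the directional derivatives in $y$. By Lemma 5, $\alpha\cdot\theta(y)+\alpha'\cdot y$ is constant for every rational $(\alpha,\alpha')\in[(\gamma,\gamma')]$. Every rational $\alpha\in[\gamma]$ occurs in such a pair. For these $\alpha$, the functional $y\mapsto\alpha\cdot L_uy$ is therefore rational at $u=e^{\theta^0}$. Since $\theta^0$ was arbitrary, the functional is independent of $u$ by continuity. As $\gamma$ varies, these $\alpha$ span $\mathfrak z^\perp$, because $A$ is general. ∎

Let $V_k$ be the range of $p_k$, let $T_k$ be the restriction of $T$ to $V_k$, and let $R_k\subset\mathfrak t$ be the preimage of $\ker p_k$. The spaces $V_k$ and $R_k$ are rational by Lemma 8. The space $p_k(\mathfrak s/\mathfrak z)$ lies in $\mathfrak s/\mathfrak z$, so it contains no nonzero rational vector. It follows that $\nu_k\ge1$, and that $R_k$ is the largest rational subspace of $R_k+\mathfrak s$. Define

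$$E_k=\overline{F\big(u^\alpha,\ c\cdot\lambda\ :\ \alpha\in\mathbb Z^r\cap R_k^\perp,\ c\in(R_k+\mathfrak s)^\perp\big)}.$$

**Proof of Theorem 1 (a), (b)** A derivation $\partial\in\operatorname{Der}F$ vanishes on $E_k$ if and only if $\eta(\partial)\in R_k\otimes\mathcal M$ and $\partial\lambda\in(R_k+\mathfrak s)\otimes\mathcal M$. By Proposition 9 (i), $T(R_k+\mathfrak s)\subset R_k$. Hence

$$\operatorname{Der}E_k=\{\partial\in\operatorname{Der}F:\ \omega(\partial)\in(R_k+\mathfrak s)\otimes\mathcal M\}.\tag{9}$$

Since $W(F)=\mathfrak t\otimes\mathbb C$, this space has codimension $\nu_k$ in $\operatorname{Der}F$. Thus $\operatorname{trdeg}E_k/F=\nu_k$. By (7), the space is stable under commutators with the $D_j$. Its common kernel $E_k$ is therefore a differential field.

Let $K$ be a differential field, and let $R$ be as in Lemma 7 (iii). Then $R+\mathfrak z$ is invariant under $T$. By Proposition 9 (ii),

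$$(R+\mathfrak z)/\mathfrak z=\bigoplus_{k\in S}V_k$$

for some set $S$ of indices.

Let $k\notin S$ and $w\in W(K)$. Then $T_k(A)p_kw=0$ for all $A\in U$, so $p_kw\in(\mathfrak s/\mathfrak z)\otimes\mathbb C$. By (9), $\operatorname{Der}K\subset\operatorname{Der}E_k$, that is, $E_k\subset\overline K$.

On the other hand, $W(K)$ projects onto $\bigoplus_{k\in S}V_k\otimes\mathbb C$. By (9), the derivations that vanish on all $E_k$ with $k\in S$ have codimension $\sum_{k\in S}\nu_k$ in $\operatorname{Der}K$. This proves (b), and it shows that $S=\{k:E_k\not\subset\overline K\}$.

If $S$ is empty, then $W(K)\subset\mathfrak s\otimes\mathbb C$, and Lemma 7 (ii) gives $\partial X=0$ for all $\partial\in\operatorname{Der}K$. Conversely, if $X$ has its entries in $\overline K$, then so does $u$, and $TW(K)=0$. For $k\in S$ this would give $T_k=0$ and $\nu_k=0$. So $S$ is empty, which proves (a). ∎

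**10 Lemma** *Let $K\subset K'$ be a step with $E_k\subset\overline{K'}$ and $E_k\not\subset\overline K$. Suppose that one of the following holds:*

- *the step is classical and $D$ is one of the $D_j$;*
- *the step is a substitution $\varphi(f_1,\dots,f_d)$ and $D$ is a $K$-linear combination of the $D_j$ that annihilates all $f_i$.*

*Then $\alpha\cdot D\lambda\in\overline K$ for all $\alpha\perp R_k$, and $DT_k=0$.*

**Proof** We first extend $D$ to a larger field containing a $D$-stable field $\tilde K\supset K$ with two properties. It is algebraically independent from $\mathcal M$ over $K$, and $K'$ lies in a field generated by $\tilde K$ and elements of $\ker D$.

For a substitution take $\tilde K=K$, since $D$ annihilates all partial derivatives of $\varphi$ evaluated at $(f_1,\dots,f_d)$. An algebraic step cannot occur under our hypotheses.

For a system $Dy=My$, let $Z$ be a square matrix of indeterminates over $\mathcal M$. Set $DZ=MZ$ and $\tilde K=K(Z)$. Then $D(Z^{-1}y)=0$.

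For an abelian function on the abelian variety $\mathcal A=\mathbb C^g/\Lambda$, let $\zeta$ be the generic point of $\mathcal A$ over $\mathcal M$, and set $\tilde K=K(\mathcal A)$. Let $D$ act on $\mathbb C(\mathcal A)$ as $\sum(Df_i)\,\partial/\partial\zeta_i$. Then $D$ annihilates the coordinates of the point $\zeta-(f_1,\dots,f_g)$ of $\mathcal A$. By the algebraic group law, these coordinates generate over $\tilde K$ a field containing $K'$.

Now let $c\perp R_k+\mathfrak s$, and write $c=\sum c'_\sigma\alpha_\sigma$ as before Lemma 5. The elements $v_\sigma=u^{\alpha_\sigma}$ and $z=c\cdot\lambda$ lie in $E_k\subset\overline{K'}$, and $\sum c'_\sigma Dv_\sigma/v_\sigma=Dz$. By Lemma 6, $\alpha_\sigma\cdot D\lambda$ is algebraic over $\tilde K$. Since it lies in $\mathcal M$, it is algebraic over $K$. As $c$ varies, the $\alpha_\sigma$ span $R_k^\perp$, which proves the first assertion.

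By (7), it follows that $(DT_k)p_kW(K)=0$. We have $p_kW(K)=V_k\otimes\mathbb C$, because $E_k\not\subset\overline K$. Hence $DT_k=0$. ∎

**Proof of Theorem 1 (c), (d)** For steps of order less than $\nu_k$, assertion (c) follows from (b). Suppose that it fails for a classical step. By Lemma 10, $T_k$ is constant. It is selfadjoint for all $u=e^{\lambda(A)}$, and hence for all $u\in\mathbb T$ by density. By Lemma 8, its kernel is rational.

This kernel lies in $\mathfrak s/\mathfrak z$, so it is zero. But it contains $p_k\lambda(A)$, which is nonzero for general $A$. This contradiction proves (c).

Let $E$ be the compositum of the $E_k$ with $\nu_k\le m$. Every germ in $\overline E$ has order at most $m$. Conversely, let $f\in\overline{E_1\cdots E_q}$ lie in the last field $K$ of a chain of classical steps and steps of order at most $m$. By lengthening the chain we may assume that $E\subset\overline K$. By (c), no other $E_k$ lies in $\overline K$. By (b), $E_1\cdots E_q$ has the same transcendence degree over $\overline K$ as over $E$. So $f$ is algebraic over $E$. This proves (d).

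The final assertions follow from (a) and (d), since $q=0$ is equivalent to $\mathfrak s=\mathfrak t$. ∎

**Proof of Theorem 2** Here $\mathfrak z=\mathfrak s$ and $\nu_1=r-\delta$. Replace $A$ by $\tau A$ in (5), keeping the $P_i$ and $J$ fixed. This defines $B_w$ and $T=T(\tau,A)$ analytically on $\mathbb R\times U$. For $\tau$ near $1$ we have $T(\tau,A)=T(\tau A)$. For $\tau=0$ we have $B_w=-\pi P(w)$.

Suppose that $f\in\overline F$. By Lemma 7,

$$\operatorname{tr}\big(C\exp'_A(P(w)+B_w)\big)=0\qquad(w\in\mathbb R^r,\ A\in U).$$

Continuation to $\tau=0$ gives $\operatorname{tr}(CP(w))=0$ for all $w$. Taking $w=u$ gives $f=0$, contrary to the hypothesis. So $f$ is an element of $E_1$ that is transcendental over $F$. By Theorem 1, its order is $r-\delta$, and $E_1\subset\overline K$ for every differential field $K$ containing $f$.

By Theorem 1 (c), it remains to prove the following. If $K\subset K'$ is a substitution in $d$ variables with $E_1\subset\overline{K'}$ and $E_1\not\subset\overline K$, then $d\ge\rho-\delta$.

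Let $D$ be as in Lemma 10, and set $c=D\lambda$. From $T_1\lambda=0$ and $DT_1=0$ we get $Tc=0$. We claim that $c\in\overline K^{\,r}$. For $\delta=0$ this is Lemma 10. For $\delta=1$ that lemma gives $c=c'+c_0\mathbf 1$ with $c'\in\overline K^{\,r}$, and we have $Tc'=0$. Thus, for $\partial\in\operatorname{Der}K$,

$$\partial\sum_i\mu_ic_i'u_i=\langle c',T\omega(\partial)\rangle_u=0.$$

In this case $I\in\mathcal L$, so $\operatorname{tr}X\in F$. Hence $c_0\operatorname{tr}X=D\operatorname{tr}X-\sum\mu_ic_i'u_i$ lies in $\overline K$, and the claim follows.

Now (7) gives $(DT)W(K)=0$. Since $W(K)+\mathfrak z\otimes\mathbb C=\mathbb C^r$ and $T\mathfrak z=0$, we obtain $DT=0$. Applying $D$ to the symmetry relation $\mu_iu_iT_{ij}=\mu_ju_jT_{ji}$ yields

$$(c_i-c_j)T_{ij}=0.$$

So $T$ is block diagonal with respect to the level sets of $i\mapsto c_i$. Since $Tc=0$, the indicator vector of each level set with $c_i\ne0$ lies in $\mathfrak s$. Therefore $D\lambda\in\mathfrak s\otimes\mathcal M$.

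There are at least $n-d$ linearly independent such $D$. They all annihilate $T$ and the class of $\lambda$ modulo $\mathfrak s$. Hence the map $A\mapsto(\lambda(A),T(A))$ has rank at most $d+\delta$. By scaling and analytic continuation in $\tau$, the same holds for $A\mapsto(\lambda(A),T(0,A))$. But

$$\langle w-T(0,A)w,\,v\rangle_{\mathbf 1}=\operatorname{tr}\big(\pi P(w)\,\pi P(v)\big).$$

Taking coordinatewise powers of $\lambda$ for $w$ and $v$, we see that the functions (3) are polynomials in $\lambda$ and $T(0,A)$. So $\rho\le d+\delta$. ∎

The $\lambda_i$ and $P_i$ are algebraic functions. They can be continued along all paths in the complement of a hypersurface in $\mathcal L\otimes\mathbb C$. The identities that define $\mathfrak t$ and $\mathfrak s$, and the identity in Proposition 9 (i), persist under continuation. Hence, up to renumbering the eigenvalues, $\mathfrak t$, $\mathfrak s$ and the $p_k$ do not depend on the base point. For the same reason, $\mathfrak t$ and $\mathfrak s$ are invariant under the monodromy group $G$ of the eigenvalues.

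**Proof of Theorem 3** We verify the hypotheses of Theorem 2 with $r=l$ and $\delta=1$. First we show that $G$ acts irreducibly on $\mathbb R^l/\mathbb R\mathbf 1$.

In case (a), take $U$ around a diagonal matrix with distinct entries. Varying the $2\times2$ block of an edge produces the corresponding transposition. Since the graph is connected, $G$ is the symmetric group.

In case (c), take $U$ around a sum of generic diagonal operators on the single factors. Its eigenvalues are simple, and they are indexed by $\prod_a\{1,\dots,l_a\}$. Call $a\ne b$ adjacent if they lie in one prescribed subset. Varying the operator on $\mathbb C^{l_a}\otimes\mathbb C^{l_b}$, along loops in general position, shows that $G$ contains all permutations of $\{1,\dots,l_a\}\times\{1,\dots,l_b\}$.

Under the product of the symmetric groups of the single factors, $\mathbb R^l$ is a sum of pairwise inequivalent irreducible spaces $H_S$, $S\subset\{1,\dots,N\}$. Here $H_S$ is the tensor product of the zero-sum vectors on the factors in $S$ and the constant vectors on the others. If $a,b\notin S$ are adjacent, then

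$$H_{S\cup\{a\}}\oplus H_{S\cup\{b\}}\oplus H_{S\cup\{a,b\}}$$

is irreducible once the permutations of the pair are added. By connectedness, a $G$-invariant subspace containing one $H_S$ with $S\ne\emptyset$ contains all of them. This proves irreducibility.

Next, the relevant functions are not identically zero. In (a), $e^A$ has positive entries when $A$ has positive weights on the edges. In (c), replace $C$ by $C-\pi C\ne0$, which changes $\operatorname{tr}(CX_0)$ by an element of $F$. The matrices $e^A$ include all tensor products of positive matrices, and these span all selfadjoint matrices. In both cases $e^A\notin\mathcal L$ for some $A$, so $\mathfrak s\ne\mathbb R^l$.

Since $\mathbf 1\in\mathfrak s$, irreducibility gives $\mathfrak s=\mathbb R\mathbf 1$ and $\mathfrak t=\mathbb R^l$. The inner product on $\mathfrak t/\mathfrak z$ is

$$\Big(\sum_iu_i\Big)^{-1}\sum_{i<j}u_iu_j(v_i-v_j)(w_i-w_j).$$

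If it vanishes for all $u$, then $w_i=w_j$ whenever $v_i\ne v_j$, so $v$ or $w$ is constant. Hence $q=1$.

Finally, the functions $\operatorname{tr}A^i$ determine a diagonal matrix up to finitely many choices. So $\rho$ is at least the dimension of the space of diagonal matrices in $\mathcal L$. Theorem 2 now gives (a) and (c).

For (b) we prove that $\rho=2l-1$. The functions $\lambda_a$ and $\Gamma_{ab}=\operatorname{tr}(\pi(P_a)\pi(P_b))$ are algebraic over the polynomials (3). It suffices to show that their Jacobian has rank $2l-1$ somewhere.

Near a diagonal matrix with distinct entries, let $v_a$ be the unit eigenvector close to the $a$-th basis vector. Fix distinct nonadjacent vertices $a,b$, and set $\psi(i)=v_a(i)v_b(i)$. Since $\sum_i\psi(i)=0$,

$$\Gamma_{ab}=-\sum_{(i,j)\text{ missing}}\psi(i)\psi(j).$$

Let $\Pi_{ai}$ be the product of the entries of $A$ along the path from $a$ to $i$. The coordinate $v_a(i)$ vanishes when one of these entries does, so $v_a(i)/\Pi_{ai}$ is analytic. At a diagonal matrix, the eigenvalue equation gives it the value $\prod(\lambda_a-\lambda_j)^{-1}$, where $j\ne a$ runs over the path.

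It follows that $\Gamma_{ab}=\Pi_{ab}^2\phi_{ab}$ with $\phi_{ab}$ analytic. On diagonal matrices $\phi_{ab}$ is a rational function. It is not zero, because only the term $\psi(a)\psi(b)$ contributes a double pole at $\lambda_a=\lambda_b$.

Fix a generic diagonal and let the edge weights decrease to zero. Consider the Jacobian of $(\lambda,\ln|\Gamma_{ab}|)$ with respect to the diagonal entries and the logarithms of the weights. It tends to a block triangular matrix. The diagonal blocks are the identity and twice the incidence matrix between the edges and the paths of length at least $2$.

Suppose that numbers on the edges sum to zero along all these paths. Then adjacent edges carry opposite numbers. A tree with $l\ge4$ has a vertex of degree at least $3$ or a path of length $3$, so all the numbers vanish. The rank is thus $l+(l-1)$, as required.

For the last assertion, note that $I\in\mathcal L$, so $X_0$ is homogeneous of degree one in $\beta$. Each entry is therefore $\beta_1\varphi(\beta_2/\beta_1,\dots,\beta_{2l-1}/\beta_1)$ with $\varphi$ analytic, where $\beta_1$ is a diagonal entry. ∎

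**Proof of Corollary 4** The matrix $X_0$ is block diagonal along the components. A complete component with all its loops is fully given. For a complete bipartite component without loops, with given rectangular block $Y$, formula (2) yields

$$X_0=\begin{bmatrix}(e^{-2}I+YY^*)^{1/2}&Y\\ Y^*&(e^{-2}I+Y^*Y)^{1/2}\end{bmatrix}.$$

An isolated vertex without a loop receives the entry $1/e$. This proves sufficiency.

Conversely, let $X_0$ be classical. By Theorem 1, $\mathfrak c(A)=\mathfrak t$ on $U$. The orthogonal projection $B\mapsto\sum P_iBP_i$ sends $B\in\mathcal L$ to $P(JB)$. It thus preserves $\mathcal L$ and commutes with $\pi$. Since it fixes $A^m$, it fixes $\pi(A^m)$. Hence

$$[\pi(A^m),A]=0\qquad(m\ge0)\tag{10}$$

on $U$, and therefore on all of $\mathcal L$.

Set $\varepsilon_{ij}=1$ if the entry $(i,j)$ is given, and $\varepsilon_{ij}=0$ otherwise. Let $A$ have real weights $a,b$ on two edges $ij,jk$, and zeros elsewhere. For $m=2$, the $(i,j)$ entry of (10) is

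$$a\big(\varepsilon_{ii}a^2+\varepsilon_{ik}b^2-\varepsilon_{jj}(a^2+b^2)\big)=0.$$

Thus $\varepsilon_{ii}=\varepsilon_{jj}=\varepsilon_{ik}$. The computation with $b=0$ gives $\varepsilon_{ii}=\varepsilon_{jj}$ for every single edge. So a component is either complete with all its loops, or has neither loops nor triangles.

In the latter case, let $A$ be the adjacency matrix of a path $i,j,k,s$. If $is$ is not an edge, then $A^3-\pi(A^3)$ has ones at $(i,s)$ and $(s,i)$, and zeros elsewhere. This matrix does not commute with $A$, contrary to (10). So the ends of every path of length $3$ are adjacent. A connected graph without triangles that has this property has no odd cycle and has diameter at most $2$. It is therefore complete bipartite. ∎

**11 Remarks** (i) Suppose that germs $y_1,\dots,y_p$ solve $p$ polynomial equations over $K$ in the $y_i$ and in $e^{y_1},\dots,e^{y_m}$, with nonzero Jacobian. Adjoining these germs and exponentials is a step of order at most $m$. Indeed, they generate a differential field by implicit differentiation. A $K$-derivation of that field vanishes as soon as $\partial e^{y_i}=e^{y_i}\partial y_i$ for all $i\le m$.

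An entropy problem of size $l'$ with prescribed trace leads, at a generic point, to such a system with $m\le l'-1$, since only differences of eigenvalues are exponentiated. So the problems of Theorem 3 cannot be solved by classical steps and any finite sequence of smaller entropy problems with prescribed trace. In particular, no exact procedure of this kind works clique by clique, as one does for the determinant on chordal graphs.

(ii) The gradient of the maximal entropy with respect to $\beta$ is $-x$. Thus the maximal entropy, the vector $x$ and the matrix $X_0$ are obtained from one another by classical steps. They have the same order and obey the same lower bounds.

(iii) The Petz map and the expression $\exp(\ln X_{12}+\ln X_{23}-\ln X_2)$ are classical functions of the marginals $X_{12},X_{23}$ of a tripartite state. By Theorem 3 (c), each of them gives the maximizer only on a nowhere dense set of data. The same is true of any other classical formula that is analytic in the data.

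(iv) All our statements concern exact formulas in variable data. They assert nothing about the arithmetic nature of $X_0(\beta)$ at an individual point, or about the cost of approximating it.

**12 Example** Consider the real $4\times4$ problem that is treated numerically in [1, Example 12], with its five given entries $X_{11},X_{12},X_{23},X_{34},X_{41}$ now variable. Let $x_1,\dots,x_5$ be the corresponding entries of $A$. For $x_5=0$, the characteristic polynomial of $A$ is

$$t^4-x_1t^3-(x_2^2+x_3^2+x_4^2)t^2+x_1(x_3^2+x_4^2)t+x_2^2x_4^2.$$

Its four nonleading coefficients are algebraically independent. Hence $r=4$, $\mathfrak t=\mathbb R^4$ and $\rho\ge4$.

Let $x_5=0$ and $x_1x_2x_3x_4\ne0$, and suppose that $aI+bA^2+cA^3\in\mathcal L$. The entries $(2,4)$, $(1,3)$ and $(2,2)$ give in turn $b=0$, $c=0$ and $a=0$. Thus $\mathfrak c(A)=\mathbb R\lambda(A)$ near such a point, and $\mathfrak s=0$. For general $A$, all the vectors $p_k\lambda(A)$ are nonzero and lie in this line, so $q=1$.

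The graph is connected, so no missing entry vanishes identically. By Theorem 2, each of the five missing entries has order $4$. None of them can be written by means of classical operations, algebraic differential equations of order at most $3$, and arbitrary analytic functions of three variables. If the condition on $X_{11}$ is dropped, the graph becomes the complete bipartite graph $K_{2,2}$ without loops, and $X_0$ is given by the square roots in the proof of Corollary 4.
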